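\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for the\\ Accelerated Backward Forward Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $\mathcal{O}(1/k^2)$ bound of Wang and Peypouquet for the accelerated backward forward method of Taylor, Hendrickx and Glineur, with the same constant and the same range of parameters. When distances are measured after a gradient step, the method obeys a three-point inequality, and the classical argument for FISTA applies. The same inequality yields the weak convergence of the iterates and, under strong convexity, the accelerated linear rate with a smaller constant.
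\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{Problem}
\min_{x\in H} F(x)=f(x)+g(x)
\end{equation}
on a real Hilbert space $H$. Throughout, $f:H\to\R$ is a convex function with $L$-Lipschitz gradient, $g:H\to\R\cup\{\infty\}$ is a proper lower-semicontinuous convex function, and $F$ attains its minimum $F^*$ on a nonempty set $\mathcal S$. We fix a step size $s\in(0,\frac1L]$ and denote the gradient step by
$$ Tx:=x-s\nabla f(x). $$
Recall that $x=\prox_{\gamma g}(z)$ if and only if $\frac{z-x}{\gamma}\in\partial g(x)$.

FISTA \cite{BT}, the composite version of Nesterov's method \cite{N83}, alternates the forward backward map $\prox_{sg}\circ T$ with an extrapolation. Taylor, Hendrickx and Glineur \cite[Algorithm FPGM2]{THG} placed the extrapolation between the gradient step and the proximal step instead:
\begin{equation}\label{ABF}\tag{ABF}
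\left\{
\begin{aligned}
y_{k+1}&=Tx_k,\\
z_{k+1}&=y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k)+\tfrac{\lambda_{k+1}s}{\gamma_k}(z_k-x_k),\\
x_{k+1}&=\prox_{\gamma_{k+1}g}(z_{k+1}).
\end{aligned}
\right.
\end{equation}
Here $\lambda_{k+1}\ge0$ and $\gamma_{k+1}=(1+\lambda_{k+1})s$ for $k\ge0$, and the method starts from $y_0,z_0\in H$, with $\gamma_0=s$ and $x_0=\prox_{sg}(z_0)$.

The worst-case bounds for \eqref{ABF} in \cite{THG} were obtained numerically. Wang and Peypouquet \cite[Theorem 2]{WP} proved an $\mathcal O(1/k^2)$ bound for the function values. They also obtained weak convergence of the iterates, and a linear rate for strongly convex $f$ \cite[Theorems 7 and 9]{WP}. As far as we know, theirs are the only proofs of these results. For $g=0$, the $x_k$ are the extrapolated points of Nesterov's method, whose values were bounded by Kim and Fessler \cite{KF}; see \cite{PPR} for related energy arguments, and \cite{Peppy} for tight bounds, both in that case and for FISTA. Other composite methods with a nonstandard proximal step are analyzed in \cite{BA,UBDT}.

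The purpose of this paper is to show that \eqref{ABF} can be analyzed as briefly as FISTA. The usual proof for FISTA \cite{BT,CD} evaluates the three-point inequality
$$ F(x)-F(u)\le\frac{\|v-u\|^2-\|x-u\|^2}{2s},\qquad x=\prox_{sg}(Tv), $$
at two points $u$, and takes a weighted sum. Our observation is that there is a backward forward counterpart,
$$ F(x)-F(u)\le\frac{\|v-Tu\|^2-\|Tx-Tu\|^2}{2s},\qquad x=\prox_{sg}(v), $$
and that each step of \eqref{ABF} satisfies it, with $g$ replaced by an extrapolation of its last two tangents. Accordingly, we measure the distance to $Tx^*$ rather than to a minimizer $x^*$. This is in the spirit of \cite{APR}, where the unaccelerated backward forward and forward backward methods are related through $T$.

The resulting energy is that of FISTA plus one term. The energy in \cite{WP} has two further terms, a Bregman distance of $f$ and a squared velocity, and its main square mixes the sequences $(x_k)$ and $(y_k)$. Its analysis needs an additional estimate to pass from one sequence to the other \cite[(9)]{WP}, the sign of a leftover quadratic form \cite[(10)]{WP}, and a separate lemma for the initial value. None of these steps occurs here. We do retain from \cite{WP} the identity \eqref{E:v} below, the term $\eta_k$, and the choice of subgradient inequalities for $g$. All of this is derived in full, and no result of \cite{WP} is assumed.

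Section \ref{Sec:estimates} contains the three-point inequality and its application to \eqref{ABF}. The main theorem follows in Section \ref{Sec:convex}. Sections \ref{Sec:iterates} and \ref{Sec:SC} deal with the iterates and with strong convexity, and Section \ref{Sec:conclusions} gives a summary.

\section{Three-point estimates for the function values}\label{Sec:estimates}
Let $x,u\in H$ and $\delta=\nabla f(x)-\nabla f(u)$. By convexity and the descent lemma,
\begin{equation}\label{E:sandwich}
f(x)+\langle\nabla f(x),w-x\rangle\le f(w)\le f(u)+\langle\nabla f(u),w-u\rangle+\frac1{2s}\|w-u\|^2
\end{equation}
for all $w\in H$. The choice $w=u+s\delta$ gives the textbook inequality \cite[Theorem 2.1.5]{N04}
\begin{equation}\label{E:coco}
f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac s2\|\delta\|^2.
\end{equation}
Adding it to its copy with $x$ and $u$ exchanged, we get $s\|\delta\|^2\le\langle\delta,x-u\rangle$, and hence the familiar bound $\|Tx-Tu\|=\|x-u-s\delta\|\le\|x-u\|$.

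\begin{lemma}\label{Lem:three}
For all $x,u,q\in H$,
$$ f(x)-f(u)+\langle q,x-u\rangle\le\frac{\|x+sq-Tu\|^2-\|Tx-Tu\|^2}{2s}. $$
\end{lemma}

\begin{proof}
Put $d=\nabla f(x)+q$. By \eqref{E:coco} and $x-u=Tx-Tu+s\delta$, the left-hand side is at most
$$ \langle d,Tx-Tu\rangle+s\langle d,\delta\rangle-\frac s2\|\delta\|^2\le\langle d,Tx-Tu\rangle+\frac s2\|d\|^2. $$
The last expression is the right-hand side of the statement, because $x+sq=Tx+sd$.
\end{proof}

We now turn to \eqref{ABF}. The proximal step provides a subgradient and a tangent of $g$ at $x_k$:
$$ p_k:=\frac{z_k-x_k}{\gamma_k}\in\partial g(x_k),\qquad \ell_k(u):=g(x_k)+\langle p_k,u-x_k\rangle\le g(u). $$
As $z_{k+1}=x_{k+1}+(1+\lambda_{k+1})sp_{k+1}$, the second line of \eqref{ABF} says that
\begin{equation}\label{E:v}
v_k:=y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k)=x_{k+1}+sq_k,\quad\text{where}\quad q_k:=p_{k+1}+\lambda_{k+1}(p_{k+1}-p_k).
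\end{equation}
Fix $x^*\in\mathcal S$, and write
$$ y^*:=Tx^*,\qquad \eta_k:=g(x^*)-\ell_k(x^*)\ge0,\qquad A_k(w):=\frac{\|v_k-w\|^2-\|y_{k+2}-w\|^2}{2s}. $$

\begin{proposition}\label{Prop:step}
For $k\ge0$, the iterates of \eqref{ABF} satisfy
\begin{align}
F(x_{k+1})-F(x_k)&\le A_k(y_{k+1}),\label{E:previous}\\
F(x_{k+1})-F^*+(1+\lambda_{k+1})\eta_{k+1}-\lambda_{k+1}\eta_k&\le A_k(y^*).\label{E:optimal}
\end{align}
\end{proposition}

\begin{proof}
The affine function $h=\ell_{k+1}+\lambda_{k+1}(\ell_{k+1}-\ell_k)$ has gradient $q_k$. Since each tangent $\ell_j$ lies below $g$ and touches it at $x_j$, we have $h(x_{k+1})\ge g(x_{k+1})$ and $h(x_k)\le g(x_k)$. Lemma \ref{Lem:three} and \eqref{E:v} give
$$ F(x_{k+1})\le f(x_{k+1})+h(x_{k+1})\le f(u)+h(u)+A_k(Tu)\qquad\text{for all }u\in H. $$
Take $u=x_k$ for \eqref{E:previous}, and $u=x^*$ for \eqref{E:optimal}.
\end{proof}

\section{Convergence rate in the convex case}\label{Sec:convex}
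Let $(t_k)_{k\ge0}$ be a nondecreasing sequence with
\begin{equation}\label{E:t}
t_0=1,\qquad t_{k+1}(t_{k+1}-1)\le t_k^2,\qquad t_k\to\infty.
\end{equation}

\begin{remark}
The sequence in \cite[Theorem 2]{WP} is given by $t_0=1$ and $t_{k+1}=\frac12\big(m+\sqrt{m^2+4t_k^2}\big)$, with $m\in(0,1]$. It is admissible, since $t_{k+1}(t_{k+1}-m)=t_k^2$ and $t_{k+1}\ge t_k+\frac m2$. So is $t_k=1+\frac{k}{\alpha-1}$ for $\alpha\ge3$. In both cases, the bound below is $\mathcal O(1/k^2)$.
\end{remark}

\begin{theorem}\label{Thm:main}
Run \eqref{ABF} with $\lambda_{k+1}=\frac{t_k-1}{t_{k+1}}$, from any $y_0\in H$ and $z_0=Ty_0$. Then, for all $x^*\in\mathcal S$ and $k\ge0$,
$$ F(x_k)-F^*\le\frac{\|y_0-x^*\|^2}{2st_k^2}. $$
In addition, all weak sequential cluster points of $(x_k)$ belong to $\mathcal S$.
\end{theorem}

The energy we use is
\begin{equation}\label{E:energy}
E_k=E_k(x^*):=t_k^2\big(F(x_k)-F^*\big)+(t_k-1)\eta_k+\frac1{2s}\|\xi_k-y^*\|^2,
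\end{equation}
where $\xi_k:=y_k+t_k(y_{k+1}-y_k)$. Its three terms are nonnegative.

\subsection{Proof of Theorem \ref{Thm:main}}
Write $t=t_{k+1}$ and $c=(1-\frac1t)y_{k+1}+\frac1ty^*$. Since $t\lambda_{k+1}=t_k-1$, we have
$$ t(v_k-c)=\xi_k-y^*\qquad\text{and}\qquad t(y_{k+2}-c)=\xi_{k+1}-y^*. $$
Multiply \eqref{E:previous} by $t(t-1)$ and \eqref{E:optimal} by $t$, and add. The function $A_k$ is affine, so
\begin{multline*}
t^2\big(F(x_{k+1})-F^*\big)-t(t-1)\big(F(x_k)-F^*\big)+(t-1+t_k)\eta_{k+1}-(t_k-1)\eta_k\\
\le t^2A_k(c)=\frac{\|\xi_k-y^*\|^2-\|\xi_{k+1}-y^*\|^2}{2s}.
\end{multline*}
As $t(t-1)\le t_k^2$, it follows that
\begin{equation}\label{E:decrease}
E_{k+1}+t_k\eta_{k+1}\le E_k.
\end{equation}
To bound $E_0$, apply Lemma \ref{Lem:three} to $(x,u,q)=(x_0,x^*,p_0)$, where $p_0\in\partial g(x_0)$ and $x_0+sp_0=z_0=Ty_0$. We conclude that
$$ t_k^2\big(F(x_k)-F^*\big)\le E_0=F(x_0)-F^*+\frac{\|Tx_0-Tx^*\|^2}{2s}\le\frac{\|Ty_0-Tx^*\|^2}{2s}\le\frac{\|y_0-x^*\|^2}{2s}. $$
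In particular $F(x_k)\to F^*$, and the last assertion holds because $F$ is weakly lower-semicontinuous.\hfill$\square$

\section{Asymptotic behavior of the iterates}\label{Sec:iterates}
We stay in the setting of Theorem \ref{Thm:main}. By \eqref{E:t}, $(t_{k+1}-1)^2\le t_k^2$, so that $t_k\le t_{k+1}\le t_k+1$. Therefore $\sum_k1/t_k=\infty$, $\lambda_{k+1}\in[0,1)$ and $\lambda_{k+1}\to1$.

Since $-\nabla f(x^*)\in\partial g(x^*)$, inequality \eqref{E:coco} with $x=x^*$ yields
\begin{equation}\label{E:gradient}
\frac s2\|\nabla f(u)-\nabla f(x^*)\|^2\le F(u)-F^*\qquad\text{for all }u\in H.
\end{equation}
Thus $\nabla f$ takes a single value on $\mathcal S$, which we call $a$.

\begin{proposition}\label{Prop:bounded}
The sequence $(x_k)$ is bounded. Moreover, $\nabla f(x_k)\to a$ and $p_k\to-a$ strongly.
\end{proposition}

\begin{proof}
The limit of $\nabla f(x_k)$ comes from \eqref{E:gradient} and Theorem \ref{Thm:main}. By \eqref{E:decrease}, $(\xi_k)$ is bounded. Since
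\begin{equation}\label{E:average}
y_{k+1}=\Big(1-\frac1{t_k}\Big)y_k+\frac1{t_k}\xi_k,
\end{equation}
each $y_{k+1}$ is a convex combination of $\xi_0,\dots,\xi_k$. Hence $y_k$ and $x_k=y_{k+1}+s\nabla f(x_k)$ remain bounded, and $y_{k+1}-y_k=(\xi_k-y_k)/t_k\to0$. By \eqref{E:v},
$$ s\big(q_k+\nabla f(x_{k+1})\big)=v_k-y_{k+2}\to0, $$
so $q_k\to-a$. Finally, $p_{k+1}=\frac{q_k+\lambda_{k+1}p_k}{1+\lambda_{k+1}}$ gives $\|p_{k+1}+a\|\le\|q_k+a\|+\frac12\|p_k+a\|$, whence $p_k\to-a$.
\end{proof}

\subsection{Weak convergence}
As in \cite{WP}, we compare the energies at two minimizers and then use an averaging argument. This technique is due to Jang and Ryu \cite{JR} and to Bo\c t, Fadili and Nguyen \cite{BFN}; for the averaging step, see also \cite[Lemma A.4]{BCCH}.

\begin{theorem}\label{Thm:weak}
In the setting of Theorem \ref{Thm:main}, there is $x^*\in\mathcal S$ such that
$$ x_k\rightharpoonup x^*,\qquad y_k\rightharpoonup x^*-s\nabla f(x^*),\qquad z_k\rightharpoonup x^*-2s\nabla f(x^*). $$
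\end{theorem}

\begin{proof}
For each minimizer, \eqref{E:decrease} shows that $E_k$ converges and that
$$ 0\le(t_{k+1}-1)\eta_{k+1}\le t_k\eta_{k+1}\le E_k-E_{k+1}\to0. $$
Let $x^*$ and $\tilde x$ be weak sequential cluster points of $(x_k)$. Both lie in $\mathcal S$, so $e:=x^*-\tilde x=Tx^*-T\tilde x$. By \eqref{E:energy},
$$ E_k(\tilde x)-E_k(x^*)=\frac1s\langle\xi_k,e\rangle+\frac{\|T\tilde x\|^2-\|Tx^*\|^2}{2s}+o(1), $$
and therefore $\langle\xi_k,e\rangle$ has a limit $\beta$. Put $\rho_k=|\langle y_k,e\rangle-\beta|$ and let $\varepsilon>0$. For all large $k$, \eqref{E:average} gives
$$ \rho_{k+1}-\varepsilon\le\Big(1-\frac1{t_k}\Big)(\rho_k-\varepsilon). $$
Since $\sum_k1/t_k=\infty$, we get $\limsup_k\rho_k\le\varepsilon$. Thus $\langle y_k,e\rangle$ converges, and so does $\langle x_k,e\rangle$, because $x_k-y_{k+1}\to sa$. Its limit equals both $\langle x^*,e\rangle$ and $\langle\tilde x,e\rangle$, which forces $e=0$.

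The bounded sequence $(x_k)$ therefore converges weakly to $x^*$. The other two limits follow from Proposition \ref{Prop:bounded}, as $y_{k+1}=x_k-s\nabla f(x_k)$, $z_k=x_k+\gamma_kp_k$ and $\gamma_k\to2s$.
\end{proof}

\section{Linear convergence under strong convexity}\label{Sec:SC}
Suppose now that $f$ is $\mu$-strongly convex, with $\mu>0$, and let $\theta=\sqrt{\mu s}\in(0,1]$. We replace \eqref{E:coco} by the interpolation inequality of \cite[Theorem 4]{THG2}, in the form used in \cite{WP}, and include its proof.

\begin{lemma}\label{Lem:SC}
Let $\theta<1$ and $\kappa=\frac1{1-\theta^2}$. For $x,u\in H$ and $\delta=\nabla f(x)-\nabla f(u)$,
\begin{equation}\label{E:cocoSC}
f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac s2\|\delta\|^2-\frac{\kappa-1}{2s}\|Tx-Tu\|^2.
\end{equation}
Consequently, $\kappa\|Tx-Tu\|\le\|x-u\|$.
\end{lemma}

\begin{proof}
Put $e=Tx-Tu=x-u-s\delta$. We may add $\frac\mu2\|w-x\|^2$ to the leftmost member of \eqref{E:sandwich}. Completing the square, we obtain
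$$ f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac s2\|\delta\|^2+\frac{\|w-x+e\|^2-\theta^2\|w-x\|^2}{2s}. $$
For $w=x-\kappa e$, this is \eqref{E:cocoSC}, since $\theta^2\kappa=\kappa-1$. Adding \eqref{E:cocoSC} to its copy with $x$ and $u$ exchanged gives $(\kappa-1)\|e\|^2\le\langle s\delta,e\rangle$, that is, $\kappa\|e\|^2\le\langle x-u,e\rangle$. The last claim follows.
\end{proof}

The next statement is \cite[Theorem 9]{WP}, with the coefficient of $\|x_0-x^*\|^2$ reduced from $\frac{\theta}{2s}$ to $\frac{\theta^2(1-\theta^2)}{2s}$.

\begin{theorem}\label{Thm:SC}
Let $f$ be $\mu$-strongly convex, and let $x^*$ be the solution of \eqref{Problem}. Run \eqref{ABF} with $\lambda_{k+1}=\frac{1-\theta}{1+\theta}$, from any $z_0\in H$ and $y_0=Tx_0$. Then, for all $k\ge0$,
$$ F(x_k)-F^*\le(1-\theta)^k\left[F(x_0)-F^*+\frac\theta{1+\theta}\eta_0+\frac{\theta^2(1-\theta^2)}{2s}\|x_0-x^*\|^2\right]. $$
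\end{theorem}

\begin{proof}
If $\theta=1$, then $f-\frac1{2s}\|\cdot\|^2$ is both convex and concave, so $T$ is constant. As $\lambda_{k+1}=0$, we get $x_k=\prox_{sg}(Tx^*)=x^*$ for $k\ge1$, and the claim holds (with $0^0=1$).

Let $\theta<1$. Using \eqref{E:cocoSC} instead of \eqref{E:coco} subtracts $\frac{\kappa-1}{2s}\|Tx-Tu\|^2$ from the bound in Lemma \ref{Lem:three}. Hence Proposition \ref{Prop:step} holds with $A_k$ replaced by
$$ B_k(w):=\frac{\|v_k-w\|^2-\kappa\|y_{k+2}-w\|^2}{2s}. $$
Define
$$ r_k:=y_{k+1}-(1-\theta)y_k-\theta y^*,\qquad \mathcal E_k:=F(x_k)-F^*+\frac\theta{1+\theta}\eta_k+\frac\kappa{2s}\|r_k\|^2. $$
With $b=y_{k+1}-y^*$ and $c=(1-\theta)y_{k+1}+\theta y^*$, we have
$$ y_{k+2}-c=r_{k+1}\qquad\text{and}\qquad v_k-c=\frac1{1+\theta}\,r_k+\frac\theta{1+\theta}\,(\theta b). $$
We use the identity $(1-\theta)\|w-y_{k+1}\|^2+\theta\|w-y^*\|^2=\|w-c\|^2+\theta(1-\theta)\|b\|^2$ at $w=v_k$ and $w=y_{k+2}$, and then the convexity of $\|\cdot\|^2$, to get
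\begin{align*}
2s\big[(1-\theta)B_k(y_{k+1})+\theta B_k(y^*)\big]
&=\|v_k-c\|^2-\frac{\theta^3}{1+\theta}\|b\|^2-\kappa\|r_{k+1}\|^2\\
&\le\frac1{1+\theta}\|r_k\|^2-\kappa\|r_{k+1}\|^2.
\end{align*}
Note that $\frac1{1+\theta}=(1-\theta)\kappa$. Adding \eqref{E:previous} and \eqref{E:optimal}, written for $B_k$, with weights $1-\theta$ and $\theta$ thus gives
$$ \mathcal E_{k+1}+\frac\theta{1+\theta}\eta_{k+1}\le(1-\theta)\mathcal E_k. $$
It follows that $F(x_k)-F^*\le(1-\theta)^k\mathcal E_0$. Finally, $y_1=y_0=Tx_0$, so $r_0=\theta(Tx_0-Tx^*)$, and Lemma \ref{Lem:SC} yields $\kappa\|r_0\|^2\le\theta^2(1-\theta^2)\|x_0-x^*\|^2$.
\end{proof}

\section{Conclusions}\label{Sec:conclusions}
Once distances are measured after the gradient step, one three-point inequality controls both the initialization and each iteration of \eqref{ABF}. The $\mathcal O(1/k^2)$ bound of \cite{WP} then follows from the same weighted sum as for FISTA, in which the squared distances telescope exactly. Weak convergence is a consequence of the same energy estimate, and the linear rate comes from the strongly convex form of the same inequality.

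\end{document}
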